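\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{natbib}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\prof}[1]{\boldsymbol{#1}}

\title{\bf Voting with Partial Orders:\\ Sure Losers and the Optimistic Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A scoring rule for linear orders can be extended to partial orders in many ways. We study the extensions that never elect a \emph{sure loser}: an alternative that would lose whichever way some voter were to fill in one comparison she has left open. For every scoring rule with non-increasing scores other than Anti-Plurality, we prove that exactly one such extension satisfies Anonymity, Neutrality, and Reinforcement. It is the optimistic rule, under which each ballot gives each alternative the score of the best position it could still occupy. Anti-Plurality has a continuum of such extensions, among which a monotonicity axiom singles out the optimistic one.
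\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Suppose a group has agreed on a scoring rule, such as Plurality or Borda, and now wants to let its members leave some pairs of alternatives uncompared. Ballots become \emph{partial orders}, and the group must decide how to count them. The classical axioms for scoring rules give little guidance, as they allow us to choose the scores afresh for every shape a partial order can have. Some natural choices, however, conflict with the rule the group started from.

\begin{example}\label{ex:intro}
Four colleagues use the Borda rule, with scores $3,2,1,0$, to choose a venue for a meeting. Three of them rank all four cities, while the last only names her favourite.
\begin{center}
\begin{tikzpicture}[yscale=0.85]
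\foreach \x/\p/\q/\r in {0/Athens/Berlin/Cork, 2/Berlin/Cork/Athens, 4/Cork/Athens/Berlin}{
\node (n1) at (\x,3) {\it\p}; \node (n2) at (\x,2) {\it\q};
\node (n3) at (\x,1) {\it Delft}; \node (n4) at (\x,0) {\it\r};
\draw[->] (n1)--(n2); \draw[->] (n2)--(n3); \draw[->] (n3)--(n4);}
\node (d) at (8,3) {\it Delft};
\node (a) at (6.5,1.8) {\it Athens}; \node (b) at (8,1.8) {\it Berlin}; \node (c) at (9.5,1.8) {\it Cork};
\draw[->] (d)--(a); \draw[->] (d)--(b); \draw[->] (d)--(c);
\end{tikzpicture}
\end{center}
\emph{Delft} has $6$ points, and every other city has $5$ plus whatever it gets from the last ballot. If a city earns one point for each city placed below it, then \emph{Delft} is the sole winner. If the unranked cities share the remaining points equally, then \emph{Delft} is still among the winners. Yet however the last voter completes her ballot, her second choice reaches $7$ points and \emph{Delft} loses.
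\end{example}

\noindent
We propose an axiom that excludes such outcomes. Suppose a voter has not compared $a$ and $b$. If $x$ would lose were she to place $a$ above $b$, and would also lose were she to place $b$ above $a$, then $x$ should not win on account of her silence. We call this the \emph{Sure-Loser} axiom. It is a voting counterpart of the sure-thing principle of \citet{Savage1954} and a local version of the demand that winners be \emph{possible winners} in the sense of \citet{KonczakLang2005}. It refers to neither scores nor positions.

Our main result is that this axiom settles how partial orders should be counted. Take any scoring rule with scores $w_1\geq\cdots\geq w_m$, other than Anti-Plurality. Then \emph{exactly one} of its extensions to partial orders satisfies Anonymity, Neutrality, Reinforcement, and Sure-Loser (Theorem~\ref{thm:main}). This is the \emph{optimistic rule}, under which an alternative with $j-1$ alternatives above it earns $w_j$ points. No continuity axiom is needed. The exception cannot be removed, since Anti-Plurality has a continuum of extensions satisfying the four axioms (Proposition~\ref{prop:exotic}). Adding Monotonicity restores uniqueness, and adding Continuity as well yields a characterisation of the whole family of optimistic rules (Theorem~\ref{thm:family}).

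Our starting point is the work of \citet{EndrissFioravanti2024}. They characterise a hierarchy of extensions of Plurality and another of Anti-Plurality, using axioms about the top and the bottom of a ballot, and they ask for generalisations of other scoring rules. Our results treat all scoring rules with the same axioms. They also separate the two hierarchies: the Uniform Plurality rule is the only member of the Plurality Class that satisfies Sure-Loser, whereas no member of the Anti-Plurality Class does.

Other characterisations of particular extensions likewise concern one rule at a time. \citet{CullinanEtAl2014} characterise a Borda rule for partial orders, which differs from the optimistic one. Optimistic scoring itself is not new. It was considered for truncated ballots by \citet{BaumeisterEtAl2012}, and \citet{TerzopoulouEndriss2021} characterise the optimistic, pessimistic, and averaged Borda rules on that domain. \citet{DelemazurePeters2024} show that, among elimination scoring rules, natural axioms single out the extension of Instant Runoff to weak orders that gives a full point to each top alternative. For incomplete preferences in general, \citet{KrugerTerzopoulou2020} characterise the class of all positional scoring rules and study their manipulability. Their characterisation belongs to a line of work by \citet{Smith1973}, \citet{Young1975}, \citet{Myerson1995}, and \citet{Pivato2013}, on which we rely as well.

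A second strand of the literature views a partial order as an unfinished linear order and asks which alternatives can still win \citep{KonczakLang2005,XiaConitzer2011}. We connect it to the axiomatic strand. For ballots that are weak orders, and for almost every scoring vector, we show that the optimistic rule is the only extension that satisfies the four classical axioms and elects nothing but possible winners (Theorem~\ref{thm:weak}).

Section~\ref{sec:model} sets out the model, the rules, and the axioms. Section~\ref{sec:results} proves the main theorem and then turns to Anti-Plurality, weak orders, and approval ballots. Section~\ref{sec:conclusion} summarises the results.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Model}\label{sec:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We work in the variable-electorate model of \citet{EndrissFioravanti2024}, with some further notation for refining a ballot.

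\subsection{Voting with Partial Orders}

Fix a set $A$ of $m\geq 3$ \emph{alternatives}. A \emph{preference} $P$ is a strict partial order on $A$, and $\D$ is the set of all preferences. We write $a\succ_P b$ for $(a,b)\in P$ and say that $a$ is \emph{above} $b$. We write $a\succeq_P b$ if $a\succ_P b$ or $a=b$. For disjoint sets $B$ and $B'$, the notation $B>B'$ means that every member of $B$ is above every member of $B'$. A set is \emph{unordered} if no two of its members are comparable. An alternative is \emph{isolated} if it is comparable to no other.

A \emph{completion} of $P$ is a linear order containing $P$. A \emph{weak order} is a preference of the form $B_1>\cdots>B_t$, where the \emph{layers} $B_1,\ldots,B_t$ are unordered and partition $A$. For $x\in A$, let
\[
U_P(x)=\{\,y\in A\mid y\succ_P x\,\}\qquad\text{and}\qquad r_P(x)=1+|U_P(x)|.
\]
The \emph{rank} $r_P(x)$ is the best position that $x$ occupies in any completion of $P$.

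A \emph{question} in $P$ is a pair of distinct incomparable alternatives $a,b$. Its two \emph{answers} are the preferences $P+ab$ and $P+ba$, where
\[
P+ab \;=\; P\cup\{\,(y,z)\mid y\succeq_P a \text{ and } b\succeq_P z\,\}
\]
is the transitive closure of $P\cup\{(a,b)\}$. Every completion of $P$ is a completion of exactly one of the two answers.

A \emph{profile} $\prof P=(P_i)_{i\in N}$ assigns a preference to each voter in a finite non-empty electorate $N\subset\mathbb N$. We write $(Q,\prof P_{-i})$ for the profile in which voter $i$ reports $Q$ instead, and $(\prof P,\prof P')$ for the union of two profiles with disjoint electorates. A \emph{voting rule} $F$ maps each profile to a non-empty set of \emph{winners}.

\subsection{Scoring Rules and Their Extensions}

A \emph{scoring vector} is a vector $w\in\mathbb R^m$ with $w_1\geq\cdots\geq w_m$ and $w_1>w_m$. The \emph{scoring rule} $f_w$ is defined on profiles of linear orders. It awards $w_j$ points for position $j$ and elects the alternatives with the highest total. It is \emph{Plurality} if $w_2=w_m$, \emph{Anti-Plurality} if $w_1=w_{m-1}$, and \emph{Borda} if $w_j=m-j$ for all $j$.

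A voting rule is an \emph{extension} of $f_w$ if it agrees with $f_w$ on all profiles of linear orders. An alternative is a \emph{possible winner} of a profile if the preferences can be completed so that $f_w$ elects it.

\begin{definition}
The \textbf{optimistic rule} for a scoring vector $w$ is the extension of $f_w$ given by
\[
O_w(\prof P)=\argmax_{x\in A}\;\sum_{i\in N} w_{r_{P_i}(x)}.
\]
\end{definition}

\noindent
The optimistic rule is a \emph{positional scoring rule} for partial orders: it maximises a sum of real scores $s_{P_i}(x)$ that are invariant under renaming the alternatives. Such a rule belongs to the \emph{Plurality Class} of \citet{EndrissFioravanti2024} if, in each non-empty preference, the non-maximal alternatives share one score, the maximal ones get at least that score, and one of them gets more. The \emph{Anti-Plurality Class} is defined dually, with the minimal alternatives getting at most the common score of the others and one of them getting less.

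For Plurality, $O_w$ is their \emph{Uniform Plurality} rule, which gives one point to each maximal alternative. For Anti-Plurality, $O_w$ deducts a point only from an alternative that is below all others. It thus differs from their \emph{Uniform Anti-Plurality} rule, which deducts a point from each minimal alternative.

\subsection{Axioms}

We begin with the four classical axioms.

\begin{axiom}[Anonymity]
The winners depend only on how many voters report each preference.
\end{axiom}

\begin{axiom}[Neutrality]
$F(\sigma(\prof P))=\sigma(F(\prof P))$ for every profile $\prof P$ and every permutation $\sigma$ of $A$.
\end{axiom}

\begin{axiom}[Reinforcement]
If $\prof P$ and $\prof P'$ have disjoint electorates and $F(\prof P)\cap F(\prof P')\neq\emptyset$, then $F(\prof P,\prof P')=F(\prof P)\cap F(\prof P')$.
\end{axiom}

\begin{axiom}[Continuity]
For all $\prof P$ and $\prof P'$, we have $F(n\prof P,\prof P')\subseteq F(\prof P)$ for all sufficiently large $n$, where $n\prof P$ consists of $n$ copies of $\prof P$.
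\end{axiom}

\noindent
Our central axiom says that a winner must survive at least one answer to any question we might put to a voter.

\begin{axiom}[Sure-Loser]
For every profile $\prof P$, voter $i$, and question $a,b$ in $P_i$,
\[
F(\prof P)\;\subseteq\;F(P_i+ab,\prof P_{-i})\,\cup\,F(P_i+ba,\prof P_{-i}).
\]
\end{axiom}

\noindent
In strategic terms, withholding a comparison never lets a voter elect an alternative that she could not have elected by stating that comparison one way or the other. Applying the axiom repeatedly shows that an extension of $f_w$ that satisfies it elects only possible winners.

Our last axiom is not used in the main theorem. It says that a winner is not harmed by being placed above further alternatives when nothing else changes.

\begin{axiom}[Monotonicity]
If $x\in F(\prof P)$, and $Q\in\D$ satisfies $P_i\subseteq Q$ and $Q\setminus P_i\subseteq\{x\}\times A$, then $x\in F(Q,\prof P_{-i})$.
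\end{axiom}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results}\label{sec:results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use one result from the voting literature. It was proved for abstract ballots, and we state it for ours. The case with Continuity is due to \citet{Myerson1995} and the general case to \citet{Pivato2013}.

\begin{theorem}[Myerson; Pivato]\label{thm:mp}
Let $\D'\subseteq\D$ be closed under permutations of $A$, and let $F$ be a voting rule for profiles of preferences from $\D'$ that satisfies Anonymity, Neutrality, and Reinforcement. Then there are a linearly ordered abelian group $\Gamma$ and scores $s_P(x)\in\Gamma$, for $P\in\D'$ and $x\in A$, such that $F(\prof P)=\argmax_x\sum_i s_{P_i}(x)$ for all profiles. If $F$ also satisfies Continuity, then we may take $\Gamma=\mathbb R$.
\end{theorem}

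\noindent
We first put these scores into a convenient form.

\begin{lemma}\label{lem:normal}
In Theorem~\ref{thm:mp}, the scores can be chosen so that
\begin{itemize}
\item[\rm(S1)] $s_{\sigma(P)}(\sigma(x))=s_P(x)$ for all $P$, $x$, and permutations $\sigma$; and
\item[\rm(S2)] $\max_x s_P(x)=0$ for all $P$.
\end{itemize}
Suppose further that $\D'$ contains the linear orders and that $F$ extends $f_w$. Let $v_j$ be the score of position $j$ in a linear order. Then
\begin{itemize}
\item[\rm(S3)] $\sum_j z_jv_j$ and $\sum_j z_jw_j$ have the same sign for all $z\in\mathbb Z^m$ with $\sum_jz_j=0$.
\end{itemize}
In particular, if $s_P(x)=v_{r_P(x)}$ for all $P\in\D'$ and $x\in A$, then $F=O_w$ on $\D'$.
\end{lemma}

\begin{proof}
By Neutrality, the scores $(P,x)\mapsto s_{\sigma(P)}(\sigma(x))$ represent $F$ for every $\sigma$. Hence so does their sum over all $\sigma$, which satisfies (S1). Subtracting the highest score within each preference gives (S2).

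For (S3), fix distinct $a,b\in A$ and an integer $n>\max_j|z_j|$. Consider the matrix with a row for each alternative and a column for each position whose entries in column $j$ are $n+z_j$ for $a$, $n-z_j$ for $b$, and $n$ otherwise. All its rows and columns sum to $mn$, so by K\H{o}nig's theorem it is a sum of permutation matrices. It therefore records the position counts of a profile of linear orders. There, $F$ returns $\{a\}$, $A$, or $\{b\}$ according to whether $\sum_jz_jv_j$ is positive, zero, or negative. The same holds for $f_w$ and $\sum_jz_jw_j$, so the signs agree.

Finally, if $s_P(x)=v_{r_P(x)}$ throughout, then the totals of any two alternatives differ by $\sum_jz_jv_j$ under $F$ and by $\sum_jz_jw_j$ under $O_w$, for one and the same $z$ as in (S3).
\end{proof}

\noindent
The \emph{full profile} is the profile in which each admissible preference is reported exactly once. By (S1), all alternatives have the same total there. Like \citet{EndrissFioravanti2024}, we shall obtain information about the scores by changing one ballot in such a completely tied profile.

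\subsection{The Optimistic Rules}\label{sec:main}

That the optimistic rules satisfy our axioms is easy to see.

\begin{proposition}\label{prop:exists}
Every optimistic rule satisfies Anonymity, Neutrality, Reinforcement, Continuity, Sure-Loser, and Monotonicity.
\end{proposition}

\begin{proof}
The first four axioms hold for every positional scoring rule. Next, observe:
\begin{equation}\label{eq:keep}
\text{for all $x$, every question in $P$ has an answer $Q$ with } U_Q(x)=U_P(x).
\end{equation}
Indeed, let the question be $a,b$. If $b\not\succeq_P x$, take $P+ab$, and if $a\not\succeq_P x$, take $P+ba$. Otherwise, being incomparable, both $a$ and $b$ are strictly above $x$, and either answer will do. Under this answer, $x$ keeps its score, and no score rises because no rank decreases. So if $x$ was a winner, it remains one. The same reasoning gives Monotonicity.
\end{proof}

\noindent
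Our main result is the converse.

\begin{theorem}\label{thm:main}
Let $w$ be a scoring vector such that $f_w$ is not Anti-Plurality. An extension of $f_w$ satisfies Anonymity, Neutrality, Reinforcement, and Sure-Loser if, and only if, it is the optimistic rule $O_w$.
\end{theorem}

\noindent
For the lemmas below, let $w$ be \emph{any} scoring vector, let $F$ be an extension of $f_w$ satisfying the four axioms, and let $s$ and $v$ be as in Lemma~\ref{lem:normal}. By (S2) and (S3), we have $0=v_1\geq\cdots\geq v_m$. Call $j<m$ a \emph{drop} if $v_j>v_{j+1}$, or equivalently if $w_j>w_{j+1}$. Let $k$ be the first drop, so that
\[
v_1=\cdots=v_k=0>v_{k+1}.
\]
Thus $f_w$ is Anti-Plurality precisely when $k=m-1$.

Call $x$ \emph{exact} in $P$ if $s_P(x)=v_{r_P(x)}$. We must show that every alternative is exact in every preference. We shall reduce this to one test preference for each drop. The first drop is the difficult one, and it then gives us the others.

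We write $s_Q\leq s_P$ if $s_Q(y)\leq s_P(y)$ for all $y$. Say that the step from $P$ to $Q$ \emph{favours} $x$ if
\[
s_Q(x)-s_P(x)\;\geq\;s_Q(y)-s_P(y)\qquad\text{for all }y\in A.
\]
A succession of steps favouring $x$ is again a step favouring $x$. For any such step,
\begin{equation}\label{eq:favour}
s_Q(x)\geq s_P(x);\quad\text{and if $s_P(x)=0$, then $s_Q(x)=0$ and $s_Q\leq s_P$.}
\end{equation}
For the first claim, choose $y$ with $s_Q(y)=0$. The second follows because no score exceeds $0$.

\begin{lemma}\label{lem:local}
The following hold for every preference $P$ and alternative $x$.
\begin{itemize}
\item[\rm(a)] Every question in $P$ has an answer $Q$ such that the step to $Q$ favours $x$.
\item[\rm(b)] Every question in $P$ has an answer $Q$ with $s_Q\leq s_P$. Moreover, $s_P(x)$ lies weakly between the scores of $x$ in the two answers.
\item[\rm(c)] $v_m\leq s_P(x)\leq v_{r_P(x)}$.
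\item[\rm(d)] If $y\succ_P x$, then $s_P(y)\geq s_P(x)$.
\item[\rm(e)] If $a,b$ is a question in $P$, $s_P(x)=0$, and $r_{P+ba}(x)>k$, then $s_{P+ab}(x)=0$ and $s_{P+ab}\leq s_P$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In the full profile, all totals are equal and $x$ wins. When the voter reporting $P$ switches to $Q$, the alternative $x$ still wins exactly if the step favours $x$. Now apply Sure-Loser.

(b) For the first claim, apply (a) and \eqref{eq:favour} to an alternative with score $0$. This also gives an answer in which $x$ scores at most $s_P(x)$. Applying (a) and \eqref{eq:favour} to $x$ gives one in which it scores at least $s_P(x)$.

(c) Iterating (a) gives a completion $L$ such that the step from $P$ to $L$ favours $x$. Hence $s_P(x)\leq s_L(x)=v_{r_L(x)}\leq v_{r_P(x)}$. Iterating (b) gives a completion $L'$ with $s_{L'}\leq s_P$, so $s_P(x)\geq v_m$.

(d) With $L$ as in (c), we have $s_P(y)-s_P(x)\geq s_L(y)-s_L(x)\geq0$.

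(e) By (c), $s_{P+ba}(x)<0$. So the step to $P+ba$ does not favour $x$, and the step to $P+ab$ must do so. Apply \eqref{eq:favour}.
\end{proof}

\noindent
A set $M\subseteq A$ is a \emph{module} of $P$ if each alternative outside $M$ is above all of $M$, below all of $M$, or incomparable to all of $M$. To \emph{rearrange} a module is to replace the comparisons within it by any other partial order on $M$. The result is again a preference, of which $M$ is a module.

\begin{lemma}\label{lem:module}
\leavevmode
\begin{itemize}
\item[\rm(a)] Rearranging a module does not change the score of any alternative outside it.
\item[\rm(b)] In a weak order, every alternative is exact.
\item[\rm(c)] If $U_P(x)>A\setminus U_P(x)$ and $x$ is minimal in $P$, then $x$ is exact in $P$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $x\notin M$. The rearrangements that order $M$ linearly differ only by permutations of $M$, so by (S1) they all give $x$ the same score. Both answers to a question within $M$ are again rearrangements of $M$. By Lemma~\ref{lem:local}(b) and induction on the number of questions within $M$, every rearrangement gives $x$ that score.

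(b) Let $W$ be a weak order. Iterating Lemma~\ref{lem:local}(b) gives a completion $L$ with $s_L\leq s_W$. Any two completions of $W$ differ by a permutation that fixes $W$, so by (S1) this inequality holds for all completions. Taking one that puts $x$ first within its layer gives $s_W(x)\geq v_{r_W(x)}$. Lemma~\ref{lem:local}(c) gives equality.

(c) Both $U_P(x)$ and $A\setminus(U_P(x)\cup\{x\})$ are modules. Making them unordered produces a weak order, so (a) and (b) apply.
\end{proof}

\noindent
A \emph{cross pair} for $x$ in $P$ is a pair $(a,b)$ with $a\in U_P(x)\cup\{x\}$ and $b\notin U_P(x)\cup\{x\}$.

\begin{lemma}\label{lem:cross}
Suppose that $r_P(x)$ is a drop and $x$ is exact in $P$. If a preference $Q$ arises from $P$ by adding only cross pairs for $x$, then $x$ is exact in $Q$.
\end{lemma}

\begin{proof}
Let $j=r_P(x)$ and $(a,b)\in Q\setminus P$. Then $a,b$ is a question in $P$. In $P+ba$, the alternative $b$ joins those above $x$, so $s_{P+ba}(x)\leq v_{j+1}<s_P(x)$. By Lemma~\ref{lem:local}(b), $s_{P+ab}(x)\geq v_j$. As $P+ab\subseteq Q$, the set of alternatives above $x$ is the same in $P+ab$ as in $P$. So $x$ is exact in $P+ab$ by Lemma~\ref{lem:local}(c). Repeat until $Q$ is reached.
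\end{proof}

\noindent
We can now name the test preferences. Let $R_j$ consist of the comparisons $U>\{x\}$, for a set $U$ of $j-1$ alternatives, and of no others. Say that a drop $j$ is \emph{settled} if $x$ is exact in $R_j$. By (S1), the choice of $U$ and $x$ does not matter.

\begin{lemma}\label{lem:reduce}
\leavevmode
\begin{itemize}
\item[\rm(a)] If a drop $j$ is settled, then every alternative of rank $j$ in any preference is exact.
\item[\rm(b)] If all drops are settled, then $F=O_w$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $r_P(x)=j$, $U=U_P(x)$, and $C=A\setminus(U\cup\{x\})$. No member of $C$ is above a member of $U\cup\{x\}$. So deleting all cross pairs for $x$ leaves a preference $P_0$ with no comparisons between these two sets. Both $U$ and $C$ are modules of $P_0$, and making them unordered gives $R_j$. Hence $x$ is exact in $P_0$, and then in $P$ by Lemma~\ref{lem:cross}.

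(b) By Lemma~\ref{lem:normal}, it suffices to show that each $x$ is exact in all preferences. Suppose not, and let $P$ be maximal under inclusion among the preferences in which $x$ is not exact. By (a), $r=r_P(x)$ is not a drop. If $x$ were comparable to all other alternatives, then those above it and those below it would form two modules, and ordering both linearly would show that $x$ is exact. So some alternative is incomparable to $x$. In particular, $r<m$ and $v_{r+1}=v_r$.

Let $c$ be maximal among the alternatives incomparable to $x$. Then $U_P(c)\subseteq U_P(x)$, so $x$ has rank $r$ in $P+xc$ and rank $r+1$ in $P+cx$. By the choice of $P$, it is exact in both and thus scores $v_r$ in both. Lemma~\ref{lem:local}(b) gives $s_P(x)=v_r$, a contradiction.
\end{proof}

\noindent
If $k=1$, then $R_k$ is the empty preference, which is a weak order, and the first drop is settled. For $k\geq2$ we need a further idea, which is easiest to see in the smallest case.

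\begin{example}
Let $w=(1,1,0,0)$, so that $k=2$, and consider three preferences.
\begin{center}
\begin{tikzpicture}[yscale=0.85]
\node at (-1.3,2) {$Y$:};
\node (b) at (0,2) {$b$}; \node (x) at (-0.6,1) {$x$}; \node (c) at (0.6,1) {$c$}; \node (y) at (0.6,0) {$y$};
\draw[->] (b)--(x); \draw[->] (b)--(c); \draw[->] (c)--(y);
\node at (2.7,2) {$X$:};
\node (b2) at (3.5,2) {$b$}; \node (x2) at (3.5,1) {$x$}; \node (c2) at (4.7,2) {$c$}; \node (y2) at (4.7,1) {$y$};
\draw[->] (b2)--(x2); \draw[->] (c2)--(y2);
\node at (6.7,2) {$G$:};
\node (b3) at (7.5,2) {$b$}; \node (x3) at (7.5,1) {$x$}; \node (c3) at (8.7,2) {$c$}; \node (y3) at (8.7,1) {$y$};
\draw[->] (b3)--(x3); \draw[->] (c3)--(y3); \draw[->] (b3)--(y3);
\end{tikzpicture}
\end{center}
By Lemma~\ref{lem:module}(c), $x$ scores $0$ in $Y=X+bc$. One of the two answers to the question $b,c$ in $X$ raises no score. A symmetry of $X$ exchanges the two answers, so neither does. Hence $x$ scores $0$ in $X$, and then also in $G$, which adds a cross pair.
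\end{example}

\noindent
This argument needs two alternatives, $c$ and $y$, besides $x$ and those above it. Anti-Plurality is the one rule for which there is no room for both. The next lemma turns the argument into an induction.

\begin{lemma}\label{lem:key}
Let $2\leq k\leq m-2$. Partition $A$ into $U$, $\{x\}$, $\{c\}$, and $E$ with $|U|=k-1$, so that $E\neq\emptyset$. Let $G$ consist of the comparisons $U>\{x\}\cup E$ and $\{c\}>E$. Then $s_G(x)=0$.
\end{lemma}

\begin{proof}
For $V\subseteq U$, let $G_V$ be $G$ together with the comparisons $V>A\setminus V$. We show that $s_{G_V}(x)=0$ by downward induction on $|V|$, which suffices as $G_\emptyset=G$. Note that $x$ has rank $k$ in each $G_V$. The case $V=U$ follows from Lemma~\ref{lem:module}(c).

Let $V\neq U$. Pick $b\in U\setminus V$ and $y\in E$, and put $K=U\setminus(V\cup\{b\})$. No alternative lies between $b$ and $y$ in $G_V$, so $X=G_V\setminus\{(b,y)\}$ is a preference. Its comparisons are
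\[
V>A\setminus V,\qquad K>\{x,y\}\cup E',\qquad \{b\}>\{x\}\cup E',\qquad \{c\}>\{y\}\cup E',
\]
where $E'=E\setminus\{y\}$. The permutation that exchanges $b$ with $c$ and $x$ with $y$ fixes $X$, and it exchanges $X+bc$ with $X+cb$. By Lemma~\ref{lem:local}(b), one of these two answers $Q$ satisfies $s_Q\leq s_X$. By (S1), both do. Thus
\[
s_Y\leq s_X,\qquad\text{where } Y=X+bc=G_V\cup\{(b,c)\}.
\]

We claim that $s_Y(x)=0$. If $K=\emptyset$, this follows from Lemma~\ref{lem:module}(c). Otherwise, $K$ is a module of $Y$. Rearrange it so that one member $d$ is above the others, which remain unordered. Call the result $Y'$, and consider the question $b,d$.
\begin{itemize}
\item The answer $Y'+bd$ is $G_{V\cup\{b\}}$, up to rearranging the modules $V\cup\{b\}$ and $K$.
\item The answer $Y'+db$ is $G_{V\cup\{d\}}$ with the cross pair $(b,c)$ added, up to rearranging the module $V\cup\{d\}$.
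\end{itemize}
By the induction hypothesis and Lemmas~\ref{lem:module}(a) and~\ref{lem:cross}, $x$ scores $0$ in both. Lemma~\ref{lem:local}(b) gives $s_{Y'}(x)=0$, and hence $s_Y(x)=0$.

It follows that $s_X(x)=0$. Finally, $x$ has rank $k$ in $X$, and $G_V$ is $X$ with the cross pair $(b,y)$ added. So Lemma~\ref{lem:cross} gives $s_{G_V}(x)=0$.
\end{proof}

\begin{lemma}\label{lem:first}
If $k\leq m-2$, then the first drop is settled.
\end{lemma}

\begin{proof}
We may assume $k\geq2$. For $0\leq u\leq k-1$ and $0\leq\ell\leq m-u-1$, partition $A$ into sets $U$, $B$, and $C$ with $|U|=u$ and $|C|=\ell$, so that $B\neq\emptyset$. Let $R(u,\ell)$ consist of the comparisons $U>B$ only, and let $g(u,\ell)$ be the common score of the members of $B$. Since $R_k=R(k-1,m-k)$, it suffices to prove that $g$ is identically $0$.

We use induction on $\ell$, treating $u=k-1$ last for each $\ell$. If $\ell=0$ or $u=0$, then $R(u,\ell)$ is a weak order and $g(u,\ell)=v_{u+1}=0$. So let $u,\ell\geq1$, and pick $a\in U$, $x\in B$, and $c\in C$. Rearrange the module $U$ so that $U\setminus\{a\}>\{a\}$.

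\smallskip\noindent\emph{Case 1: $u\leq k-2$.} Consider the question $a,c$. Placing $a$ above $c$ gives $R(u,\ell-1)$, up to rearranging the module $U$. Placing $c$ above $a$ gives $R(u+1,\ell-1)$, up to rearranging the module $U\cup\{c\}$. By the induction hypothesis, $x$ scores $0$ in both answers. So $g(u,\ell)=0$.

\smallskip\noindent\emph{Case 2: $u=k-1$.} Put $C'=C\setminus\{c\}$, and also rearrange the module $C$ so that $\{c\}>C'$. Call the resulting preference $P$. Then $s_P(x)=g(k-1,\ell)$.

We first show that $s_P(a)=0$. The set $M=\{a\}\cup B$ is a module of $P$. Making it unordered gives $R(k-2,\ell)$, up to rearranging $C$, and we already know that the members of $M$ score $0$ there. From that preference, answer questions within $M$ by steps favouring one fixed member of $M$, until $M$ is linearly ordered. That member still scores $0$, and by Lemma~\ref{lem:local}(d) so does the first member of $M$. By (S1), the first member scores $0$ under every linear arrangement of $M$. Take one that starts with $a$. Rearranging the module $B$ then yields $P$, so $s_P(a)=0$.

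Next, place $a$ above the members $y$ of $C'$, one at a time. At each step, the opposite answer would put both $y$ and $c$ above $a$, giving it rank $k+1$. By Lemma~\ref{lem:local}(e), $a$ keeps the score $0$ and no score rises. Now make the module $U$ unordered again. We arrive at the preference $Q$ consisting of
\[
U>B\cup C'\qquad\text{and}\qquad\{c\}>C',
\]
and we have $s_Q(x)\leq s_P(x)\leq0$. It remains to show that $s_Q(x)=0$.

Put $E=(B\setminus\{x\})\cup C'$. If $B=\{x\}$, then $Q$ is the preference $G$ of Lemma~\ref{lem:key} and we are done. Otherwise, rearrange the module $B\setminus\{x\}$ so that one member $d$ is above the others, and consider the question $c,d$. Placing $c$ above $d$ gives $G$, up to rearranging the module $E$. Placing $d$ above $c$ gives a preference to which Lemma~\ref{lem:module}(c) applies. So $x$ scores $0$ in both answers, and $s_Q(x)=0$.
\end{proof}

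\begin{proof}[Proof of Theorem~\ref{thm:main}]
One direction is Proposition~\ref{prop:exists}. For the other, we have $k\leq m-2$, so the first drop is settled by Lemma~\ref{lem:first}. By Lemma~\ref{lem:reduce}(a), every alternative of rank $k$ in any preference scores $0$.

Let $j>k$ be a drop. In $R_j$, let $U$ be the set of alternatives above $x$, and let $C=A\setminus(U\cup\{x\})$. Rearrange $U$ into two unordered sets $K>V$ with $|K|=k-1$, so that $V\neq\emptyset$. Now place $a$ above $c$ for each pair $(a,c)\in V\times C$ in turn. Before each such step, $a$ has rank $k$ and thus scores $0$, while the opposite answer would increase its rank. By Lemma~\ref{lem:local}(e), no score ever rises. We end at the weak order $K>V>C\cup\{x\}$, in which $x$ scores $v_j$. Hence $s_{R_j}(x)\geq v_j$, and $j$ is settled by Lemma~\ref{lem:local}(c). Lemma~\ref{lem:reduce}(b) now gives $F=O_w$.
\end{proof}

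\noindent
Although we used a tied profile, the failures of the other rules are not confined to ties. Let $F\neq O_w$ be a positional scoring rule extending $f_w$, with $w$ as in Theorem~\ref{thm:main}. As $F$ violates Sure-Loser, there are $P$, $x$, and a question in $P$ neither of whose answers favours $x$. Combine $n$ copies of the full profile with a fixed profile whose only winner is $x$. Then $x$ is the unique winner. But for large $n$, if the $n$ copies of the voter reporting $P$ all give the same answer to that question, then $x$ loses, whichever answer this is.

We next check that each axiom is needed.

\begin{proposition}[Independence of Axioms in Theorem~\ref{thm:main}]
For each of Anonymity, Neutrality, Reinforcement, and Sure-Loser, Plurality has an extension other than the optimistic rule that satisfies the remaining three.
\end{proposition}

\begin{proof}
\emph{Without Sure-Loser:} give a point only to an alternative that is above all others.

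\smallskip\noindent\emph{Without Reinforcement:} elect all possible winners. If two voters have maximal alternatives $a$ and $b$ and a third has only $a$, this rule elects $b$ while the optimistic rule does not.

\smallskip\noindent\emph{Without Neutrality:} fix a list of all linear orders, replace each preference by its first completion in the list, and apply Plurality. Every question has an answer with the same first completion, so Sure-Loser holds.

\smallskip\noindent\emph{Without Anonymity:} use the optimistic scores for $w=(1,0,\ldots,0)$, except that voter $1$ gives only $\frac12$ to each maximal alternative when she has several. The answer in \eqref{eq:keep} preserves a winner $x$, except possibly when the question is put to voter $1$, she has several maximal alternatives, and $x$ is not among them. In that case, the total of $x$ is an integer, while the totals of her maximal alternatives are not. They thus trail $x$ by at least $\frac12$, and they gain at most $\frac12$ from either answer.
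\end{proof}

\subsection{The Anti-Plurality Rule}\label{sec:anti}

Theorem~\ref{thm:main} fails for Anti-Plurality, for every number of alternatives.

\begin{proposition}\label{prop:exotic}
Anti-Plurality has a continuum of extensions that satisfy Anonymity, Neutrality, Reinforcement, Continuity, and Sure-Loser.
\end{proposition}

\begin{proof}
For $t\in[0,1]$, let $F_t$ be the positional scoring rule with
\[
s_P(x)=\begin{cases}
-1&\text{if $x$ is below all other alternatives,}\\
-t&\text{if $x$ is below all others but one, and that one is isolated,}\\
0&\text{otherwise.}
\end{cases}
\]
Call $x$ \emph{penalised} in the first two cases. A preference has at most one penalised alternative. Clearly $F_t$ extends Anti-Plurality and satisfies the classical axioms. For Sure-Loser, given $P$, $x$, and a question, we must find an answer that favours $x$.

Suppose no alternative is penalised in $P$. Take the answer in \eqref{eq:keep}. It has the same alternatives above $x$, and any alternative isolated in it is isolated in $P$. So $x$ still scores $0$, and no score rises. If instead some alternative is below all others in $P$, then neither answer changes any score.

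In the remaining case, some $c$ is isolated and some $z\neq c$ is below all of $A\setminus\{c,z\}$. Questions not involving $c$ change no score. So consider a question $c,d$. In $P+cd$, the score of $z$ becomes $-1$ and the others stay at $0$, so this step favours every $x\neq z$. In $P+dc$, the score of $z$ becomes $0$ and no other score rises, so this step favours $z$.

Finally, the rules are distinct. Take $n$ voters reporting this last preference $P$, add $n'$ linear orders ending in some $z'\neq z$, and add $n+n'+1$ linear orders ending in each remaining alternative. Then $F_t$ elects $z$ if, and only if, $t\leq n'/n$.
\end{proof}

\noindent
Despite this freedom, the axiom excludes all the extensions of Anti-Plurality characterised by \citet{EndrissFioravanti2024}.

\begin{corollary}
The Uniform Plurality rule is the only rule in the Plurality Class that satisfies Sure-Loser. No rule in the Anti-Plurality Class satisfies it.
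\end{corollary}

\begin{proof}
The first claim is a special case of Theorem~\ref{thm:main}. For the second, consider a single voter with the weak order $\{a\}>A\setminus\{a\}$. A rule in the Anti-Plurality Class elects only $a$. If it satisfied Sure-Loser, then by Lemma~\ref{lem:module}(b) all alternatives would tie, as $v_1=v_2$.
\end{proof}

\begin{example}
Let three voters report $\{x\}>\{a,b\}$, and let two more report $a\succ b\succ x$ and $b\succ a\succ x$. The Uniform Anti-Plurality rule elects $x$ alone. But in every completion, $x$ is last twice while one of $a$ and $b$ is last at most once. So $x$ is not even a possible winner.
\end{example}

\noindent
With Monotonicity, the exception disappears.

\begin{theorem}\label{thm:family}
\leavevmode
\begin{itemize}
\item[\rm(a)] For every scoring vector $w$, an extension of $f_w$ satisfies Anonymity, Neutrality, Reinforcement, Sure-Loser, and Monotonicity if, and only if, it is $O_w$.
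\item[\rm(b)] A voting rule satisfies these five axioms and Continuity if, and only if, it is an optimistic rule or always elects all alternatives.
\end{itemize}
\end{theorem}

\begin{proof}
The rules in question satisfy the axioms, by Proposition~\ref{prop:exists} or trivially. For the converses, take scores satisfying (S1) and (S2). Applying Monotonicity to the full profile shows that a step that adds only pairs from $\{a\}\times A$ favours $a$.

(a) By Theorem~\ref{thm:main}, we may assume that the only drop is $m-1$. We first show that a maximal alternative $a$ of any preference $P$ scores $0$. Deleting all comparisons involving $a$ makes $A\setminus\{a\}$ a module, and making this module unordered gives the empty preference. So $a$ scores $0$ after the deletion. Restoring the comparisons favours $a$, and $s_P(a)=0$ follows from \eqref{eq:favour}.

In $R_{m-1}$, let $U$ be the set above $x$ and let $c$ be the isolated alternative. Add the pairs $(a,c)$ for $a\in U$, one at a time. Each step favours a maximal alternative, so by \eqref{eq:favour} no score rises. We end at the weak order $U>\{x,c\}$, in which $x$ scores $0$. Hence the drop is settled, and $F=O_w$ by Lemma~\ref{lem:reduce}(b).

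(b) The scores may be taken to be real. For $j<m$, let $W$ be a weak order whose only non-singleton layer is $\{a,b\}$, in positions $j$ and $j+1$. Then $s_W(a)=s_W(b)$, and the step to $W\cup\{(a,b)\}$ favours $a$. So $v_j\geq v_{j+1}$. If $v$ is not constant, then it is a scoring vector and (a) applies. If it is constant, then all scores are $0$ by Lemma~\ref{lem:local}(c), whose proof does not use $v_1>v_m$.
\end{proof}

\subsection{Applications to Weak Orders and Approval Voting}\label{sec:weak}

Many elections permit ties or truncation, but not arbitrary partial orders. Let $\W$ be a set of weak orders that contains the linear orders and is closed under permutations of $A$. Examples are the set of all weak orders and the set of top-truncated orders. An answer to a question need not belong to $\W$, so we use a weaker form of our axiom.

\begin{axiom}[Weak Sure-Loser]
If $x\in F(\prof P)$, then for every voter $i$ there is a completion $L$ of $P_i$ with $x\in F(L,\prof P_{-i})$.
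\end{axiom}

\noindent
Weaker still is the requirement to elect only possible winners. For almost every scoring vector, even this is enough. Let $H_w$ be the additive group generated by the differences $w_i-w_j$.

\begin{theorem}\label{thm:weak}
Let $w$ be any scoring vector, and let $F$ be an extension of $f_w$ to $\W$ that satisfies Anonymity, Neutrality, and Reinforcement.
\begin{itemize}
\item[\rm(a)] $F$ satisfies Weak Sure-Loser if, and only if, $F=O_w$ on $\W$.
\item[\rm(b)] If $F$ satisfies Continuity and elects only possible winners, then it is represented by real scores with
\[
w_{r_W(x)}\;\leq\; s_W(x)\;<\;w_{r_W(x)}+2\gamma
\]
for all $W\in\W$, $x\in A$, and positive $\gamma\in H_w$. If, in addition, two of the differences $w_i-w_j$ have an irrational ratio, then $F=O_w$ on $\W$.
\end{itemize}
\end{theorem}

\begin{proof}
Take scores as in Lemma~\ref{lem:normal}, and fix $W\in\W$. By (S1), the quantity $\Delta=\max_y\,(s_L(y)-s_W(y))$ is the same for all completions $L$ of $W$. Maximising over $L$ as well, we get
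\begin{equation}\label{eq:delta}
\Delta=\max_{y\in A}\,\bigl(v_{r_W(y)}-s_W(y)\bigr).
\end{equation}

(a) The rule $O_w$ satisfies the axiom, as we can complete $P_i$ without changing the rank of $x$. Conversely, applying the axiom to the full profile gives, for each $x$, a completion $L$ with $s_L(x)-s_W(x)=\Delta$. As $s_L(x)\leq v_{r_W(x)}$, it follows from \eqref{eq:delta} that $v_{r_W(x)}-s_W(x)=\Delta$ for all $x$. By (S2), $\Delta=0$, and so $F=O_w$.

(b) Now the scores are real. By (S3), $v$ and $w$ define linear functionals on $\{z\in\mathbb R^m\mid\sum_jz_j=0\}$ with the same sign at all rational points, so these functionals are positive multiples of one another. After rescaling, we thus have $v_j=w_j-w_1$.

Every vector $h\in(\gamma\mathbb Z)^A$ with sum $0$ is, up to an additive constant, the vector of totals of a profile of linear orders. Indeed, start with sufficiently many copies of each linear order, equally many of each. Exchanging the alternatives in positions $i$ and $j$ of one ballot transfers $w_i-w_j$ points from one to the other, and $\gamma$ is an integer combination of such amounts.

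Fix $x$. Choose integers $n_y$ with $s_W(x)-\gamma<s_W(y)+\gamma n_y\leq s_W(x)$, so that $n_x=0$. Lower at most $m-1$ of the numbers $n_y$ with $y\neq x$ by $1$, so that the mean $\bar n$ becomes an integer, and put $h(y)=\gamma(n_y-\bar n)$. Add one voter reporting $W$ to a profile realising $h$. Then $x$ wins, and each other alternative trails it by less than $2\gamma$. Since $x$ is a possible winner, some completion $L$ of $W$ has $s_L(x)+h(x)\geq s_L(y)+h(y)$ for all $y$. Therefore
\[
s_L(x)-s_W(x)\;>\;s_L(y)-s_W(y)-2\gamma\qquad\text{for all }y.
\]
Together with \eqref{eq:delta}, this gives $\Delta-2\gamma<v_{r_W(x)}-s_W(x)\leq\Delta$. Adding $\Delta+w_1$ to all scores under $W$ yields the stated bounds. If two differences have an irrational ratio, then $H_w$ contains arbitrarily small positive numbers, and $F=O_w$.
\end{proof}

\noindent
For Borda we may take $\gamma=1$. So a rule as in (b) must keep every score within two points of the optimistic one, however many alternatives there are.

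Theorem~\ref{thm:weak} does not carry over to arbitrary partial orders. Consider the extension of Plurality under which a ballot gives one point to each alternative that is above the largest number of others. Given a winner $x$, complete a ballot by putting first an alternative that received a point, choosing $x$ if possible. Then $x$ keeps its score and no score rises. So this positional scoring rule satisfies Weak Sure-Loser on $\D$, although it is not optimistic. Thus, in Theorem~\ref{thm:main}, Sure-Loser cannot be replaced by its weak form.

Finally, an \emph{approval ballot} is a weak order with two layers. If $j$ alternatives are approved, then $O_w$ gives each of them an advantage of $w_1-w_{j+1}$ over the rest. Theorem~\ref{thm:weak}(a) therefore implies the following.

\begin{corollary}
Let voters report linear orders or approval ballots. An extension of $f_w$ that satisfies Anonymity, Neutrality, Reinforcement, and Weak Sure-Loser counts an approval ballot of size $j$ with weight $w_1-w_{j+1}$. These weights are non-decreasing in $j$, and they are constant precisely when $f_w$ is Plurality.
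\end{corollary}

\noindent
Every non-zero, non-negative, and non-decreasing sequence of weights arises in this way. So Plurality leads to standard approval voting, and the other scoring rules lead to rules of the kind that \citet{EndrissFioravanti2024} call anti-size approval rules.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A group that accepts Anonymity, Neutrality, and Reinforcement, and that refuses to elect sure losers, has nothing left to decide about partial orders once it has chosen a scoring rule other than Anti-Plurality. It must count them optimistically. For Anti-Plurality, the same conclusion holds if the group also accepts Monotonicity. Table~\ref{tab:summary} collects these results.

\begin{table}[ht]
\centering\small
\caption{Extensions of $f_w$ satisfying Anonymity, Neutrality, and Reinforcement}\label{tab:summary}
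\smallskip
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
\textbf{Ballots}&\textbf{Scoring vector}&\textbf{Further requirements}&\textbf{Extensions}\\
\midrule
Partial orders&not Anti-Plurality&Sure-Loser&only $O_w$ (Thm.~\ref{thm:main})\\
Partial orders&Anti-Plurality&Sure-Loser, Continuity&a continuum (Prop.~\ref{prop:exotic})\\
Partial orders&any&Sure-Loser, Monotonicity&only $O_w$ (Thm.~\ref{thm:family})\\
\midrule
Weak orders&any&Weak Sure-Loser&only $O_w$ (Thm.~\ref{thm:weak})\\
Weak orders&irrational ratio of differences&possible winners only, Continuity&only $O_w$ (Thm.~\ref{thm:weak})\\
\bottomrule
\end{tabular}}
\end{table}

We have not classified all extensions of Anti-Plurality that satisfy Sure-Loser, nor have we treated score vectors that are not monotone. The axiom also makes sense for rules that violate Reinforcement, and for rules that elect committees or rankings. It would be interesting to know whether it can be met by a decisive and efficiently computable extension of Instant Runoff.

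\end{document}
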